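# Near-Optimal Algorithms for the Coin Weighing Problem with Arbitrary Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ coins has weight 0 or 1, and the vector of weights is known to lie in a class $\mathcal C\subseteq\{0,1\}^n$. A spring scale reports the total weight of any chosen subset. How many weighings identify the vector? In learning terms, this is exact learning of an arbitrary concept class from counting queries.

Let $\kappa$ be the largest value of $\log|\mathcal C\cap B|/\log(2r+1)$ over Hamming balls $B$ of radius $r\ge1$ centered in $\mathcal C$. Every algorithm needs $\kappa$ weighings. We show that for every class and every fixed $\varepsilon>0$, a deterministic two-round algorithm, not necessarily efficient, makes at most $(2+\varepsilon)\kappa+\mathrm{polylog}(n)$ weighings. The constant 2 is best possible. The same method shows that any class learnable with $Q$ membership queries is learnable with $(2+o(1))Q/\log Q$ weighings.

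We then reduce coin weighing to online prediction. A polynomial time predictor with logarithmic loss at most $L$, where $L=O(n)$ is superpolylogarithmic in $n$, yields a randomized polynomial time algorithm that never errs and makes $(2+o(1))L/\log L$ weighings in expectation. If the class can be sampled efficiently under any fixing of coordinates, one can take $L=\log|\mathcal C|+O(1)$. When the class also lies in a ball of radius $L^{1+o(1)}$, we prove that no adaptive algorithm has a better leading constant.

**Keywords:** Exact Learning, Combinatorial Search, Online Prediction.

## 1 Introduction

The *coin weighing problem for a class* $\mathcal C\subseteq\{0,1\}^n$ asks for a hidden vector $x\in\mathcal C$, whose ones mark the counterfeit coins. A weighing is a vector $q\in\{0,1\}^n$, and its answer is $q\cdot x$. We write $D(\mathcal C)$ for the least worst-case number of weighings of a deterministic adaptive algorithm. We write $R(\mathcal C)$ for the least worst-case expected number of a randomized algorithm that never errs. Logarithms are to base 2, and $|\mathcal C|\ge2$ throughout.

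For $\mathcal C=\{0,1\}^n$, Erdős and Rényi [ER63] showed that non-adaptive algorithms need $(2-o(1))n/\log n$ weighings. Lindström [L65] and Cantor and Mills [CM66] gave matching constructions. The vectors with $d$ ones were studied by Djackov [D75], Lindström [L75] and Grebinski and Kucherov [GK00]. For this class, with $d\to\infty$ and $d=o(n)$, Bshouty [B09] gave an adaptive polynomial time algorithm that makes

$$(2+o(1))\frac{d\log(n/d)}{\log d}$$

weighings. This is within a factor 2 of the counting bound, which is his criterion of optimality.

Bshouty's algorithm cuts the problem into many independent pieces and solves them together. Later general results rely on the same structure. Jiang and Polyanskii [JP19] treat Cartesian powers. Martinsson [M22] gives bounds, up to constant factors, for query games that split recursively into sums of smaller games. Arbitrary classes have been studied for membership queries [He95] and for Boolean group testing [GLS22]. We know of no corresponding characterization for the spring scale.

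In this paper we remove the need for such structure. Let $V(r)$ be the largest number of members of $\mathcal C$ within Hamming distance $r$ of one member, and put

$$\kappa(\mathcal C)=\max_{r=1,2,\ldots}\frac{\log V(r)}{\log(2r+1)}.$$

It is easy to see that $\kappa\le R(\mathcal C)\le3\kappa+O(1)$. Our first main result (Theorem 5) is that every class satisfies

$$D(\mathcal C)\le(2+\varepsilon)\kappa+(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}\qquad(0<\varepsilon\le1).$$

Call a quantity $T$ *superpolylogarithmic* if $\log T/\log\log n\to\infty$. For every class with superpolylogarithmic $\kappa$, the algorithm is thus optimal in Bshouty's sense, up to a factor $1+o(1)$. It has two rounds, and the first consists of uniformly random subsets that are fixed once and for all. It searches through $\mathcal C$, so it is not efficient in general.

The same analysis shows that a class learnable with $Q$ membership queries, that is, by weighing single coins, has

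$$D(\mathcal C)\le(2+o(1))\frac{Q}{\log Q},$$

however large $n$ is (Corollary 6). So the classical saving of a logarithmic factor holds for every concept class. We also show that the largest ratio $D(\mathcal C)/R(\mathcal C)$ on $n$ coins is $\Theta(\log\log\log n)$ (Theorem 7). In particular, the additive term above cannot be dropped.

Our second main result (Theorem 10) concerns polynomial time. Suppose a polynomial time predictor, shown the coins in random order, has expected logarithmic loss at most $L$, where $L=O(n)$ is given and is superpolylogarithmic. Then a randomized polynomial time algorithm finds $x$, without error, in an expected

$$(2+o(1))\frac{L}{\log L}$$

weighings. This applies with $L=\log|\mathcal C|+O(1)$ to every class that can be sampled efficiently under any fixing of coordinates. It applies with $L\le M\log(en/M)$ to every class that has a polynomial time learner with mistake bound $M\le n/2$. The $d$-coin problem corresponds to the learner that always predicts 0.

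Finally, we prove a matching lower bound (Theorem 12 and Corollary 13). If $H=\log|\mathcal C|$ is superpolylogarithmic and $\mathcal C$ lies in a ball of radius $H^{1+o(1)}$, then $D(\mathcal C)$ and $R(\mathcal C)$ are both $(2+o(1))H/\log H$. For example, a hidden spanning tree of $K_m$ takes $(2+o(1))m$ weighings of edge sets, and this is achieved in randomized polynomial time. The case $\mathcal C=\{0,1\}^n$ of the lower bound is listed as open in [M22]. For general classes we do not determine where $D(\mathcal C)/\kappa$ lies between 1 and 2.

Several ingredients come from earlier work. Lemma 2 is an inequality of Halász [Ha77], in a form that appears in [FJZ22]. Lemma 3 combines Dudley's sampling argument [Du78] with an observation of Odlyzko [O88]. Bounding a list through linearly independent tuples goes back to Zyablov and Pinsker [ZP81], and resolving a short list in a second round is standard in group testing [DGV05]. Sections 4.1 and 4.2 adapt the Fourier construction and the halving algorithm of [B09]. Section 4.3 uses online-to-batch conversion [Li89] on a random order, and random orders are used similarly for parallel sampling in [AGR24]. The lower bound is in the spirit of dependence balance [HW89] and correlation rounding [RT12].

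Section 2 introduces the counting bound. Section 3 gives the deterministic algorithm, Section 4 the polynomial time algorithm, and Section 5 the lower bound and examples.

## 2 The Local Counting Bound

For every real $r\ge1$ we have

$$V(r)\le(2r+1)^\kappa\qquad\text{and}\qquad V(r)\le(n+1)^r.$$

In particular $\log|\mathcal C|\le\kappa\log(2n+1)$. Passing to a subclass does not increase $\kappa$.

**Lemma 1** *Every class satisfies $\kappa\le R(\mathcal C)\le3\kappa+O(1)$.*

**Proof.** Draw $x$ uniformly from $V(r)$ members that lie in a ball of radius $r$. A weighing then has at most $2r+1$ possible answers. By the source coding bound, the expected number of weighings is at least $\log V(r)/\log(2r+1)$.

For the upper bound, weigh uniformly random subsets until only one member is consistent with the answers. A member at distance $r$ from $x$ survives one weighing with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le(r+2)^{-1/2}$. Also $V(r)\le(r+2)^{3\kappa/2}$. So more than $\lceil3\kappa\rceil+t$ weighings are needed with probability at most $\sum_{r\ge1}(r+2)^{-t/2}$. The sum of these bounds over $t\ge3$ is finite. ■

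This argument treats one $x$ at a time. A union bound over all $x$ can lose a factor of order $\log n$. The next section avoids this loss.

## 3 A Deterministic Algorithm for Every Class

Given some weighings, a *fiber* is a maximal set of members of $\mathcal C$ with the same answers. We show that about $2\kappa$ random weighings make all the fibers small at once. The reason is that, at every distance scale, each fiber is close to an affine space of low dimension.

### 3.1 Two Inequalities

**Lemma 2** *Let $v_1,\ldots,v_j\in\mathbb Z^n$. Suppose every nontrivial real combination of them has at least $s$ nonzero coordinates, and $\ell=\lfloor s/j\rfloor\ge1$. For $q$ uniform in $\{0,1\}^n$,*

$$\Pr[q\cdot v_1=\cdots=q\cdot v_j=0]\le\ell^{-j/2}.$$

**Proof.** Let $a_1,\ldots,a_n$ be the columns of the matrix with rows $v_1,\ldots,v_j$. Deleting fewer than $s$ columns leaves rank $j$. So there are $\ell$ disjoint sets $I_1,\ldots,I_\ell$ of $j$ independent columns. By Fourier inversion and Hölder's inequality, the probability is at most

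$$\int_{[0,1]^j}\prod_{i=1}^n|\cos(\pi\,\theta\cdot a_i)|\,d\theta\ \le\ \prod_{u=1}^\ell\left(\int_{[0,1]^j}\prod_{i\in I_u}|\cos(\pi\,\theta\cdot a_i)|^\ell\,d\theta\right)^{1/\ell}.$$

A nonsingular integer matrix preserves the uniform measure on the torus. The right side therefore equals $\big(\int_{-1/2}^{1/2}\cos^\ell(\pi t)\,dt\big)^j$. Since $\cos(\pi t)\le e^{-\pi^2t^2/2}$ on this interval, the integral is at most $\sqrt{2/(\pi\ell)}$. ■

**Lemma 3** *Let $j,s\ge1$, and let $A\subseteq\mathbb R^n$ be an affine space of dimension at most $j$. Suppose each $y\in Y\subseteq\{0,1\}^n$ differs from some point of $A$ in at most $s$ coordinates. Then $Y$ is covered by fewer than $2^{j+2}$ balls of radius $20js$ centered in $Y$.*

**Proof.** It suffices to rule out $N=2^{j+2}$ members of $Y$ at pairwise distance more than $20js$. Given such members, sample each coordinate independently with probability $1/(4s)$.

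Call a member *clean* if it agrees with its point of $A$ on the sample. A member fails to be clean with probability at most $1/4$. So with probability at least $1/2$, more than $N/2$ members are clean. Some two members agree on the sample with probability at most $\binom N2e^{-5j}<1/2$.

Hence, for some sample, the projection of $A$ contains more than $2^{j+1}$ distinct 0/1 vectors. This is impossible, because a point of that projection is determined by some fixed set of at most $j$ coordinates. ■

### 3.2 One Round of Random Weighings

**Lemma 4** *Let $0<\delta\le1/12$, $K\ge\max(\kappa,1)$ and $h\ge\max(2,K^{-1}\log|\mathcal C|)$. Let $j\ge2/\delta$ be an integer, and put*

$$r_0=\max\left\{(40j^2)^{1/\delta},\ 2^{h/(\delta j)}\right\}.$$

*Make $k=\lceil(2+12\delta)K\rceil$ independent uniformly random weighings. With probability at least $1/2$, every fiber $F$ satisfies*

$$\log|F|\le(j+2)(1+\delta^{-1}\ln h)+\log V(r_0).$$

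**Proof.** Put $r_1=\max(r_0,2^h)$ and $r_{i+1}=r_i^{1-\delta}$ for $i\ge1$. Let $m$ be the last index with $r_m\ge r_0$. Then $(1-\delta)^{m-1}\ge1/h$, so $m\le1+\delta^{-1}\ln h$.

For $x\in\mathcal C$, let $N_1(x)=\mathcal C$. For $i\ge2$, let $N_i(x)$ be the set of members within distance $r_i$ of $x$. In both cases $|N_i(x)|\le(2r_i+1)^K$.

Fix $i$ with $1\le i\le m$, and write $r=r_i$ and $s=r^{1-\delta}/(20j)$. Since $r^\delta\ge40j^2$, we have $\lfloor s/j\rfloor\ge r^{1-2\delta}$ and $2r+1\le r^{1+\delta}$. Call a tuple $(x,y_1,\ldots,y_j)$ with all $y_t\in N_i(x)$ *spread* if every nontrivial combination of the vectors $y_t-x$ has at least $s$ nonzero coordinates.

We have $|\mathcal C|\le2^{hK}\le r^{\delta jK}$. So the number of spread tuples is at most

$$|\mathcal C|\,(2r+1)^{jK}\le r^{(1+2\delta)jK}.$$

By Lemma 2, a given spread tuple lies in one fiber with probability at most

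$$r^{-(1-2\delta)jk/2}\le r^{-(1-2\delta)(1+6\delta)jK}\le r^{-(1+3\delta)jK}.$$

So some spread tuple at this scale lies in one fiber with probability at most $r^{-\delta jK}\le r^{-2}$. Consecutive scales differ by a factor of at least 40, so the sum over all scales is less than $1/2$. Assume from now on that no spread tuple lies in one fiber.

Let $F$ be a fiber, $x\in F$ and $1\le i\le m$. Choose $y_1,y_2,\ldots\in F\cap N_i(x)$ greedily, so that $y_t-x$ differs in at least $s$ coordinates from every vector in the span of the earlier differences. A sequence of length $j$ would give a spread tuple, as one sees from the last nonzero coefficient of a combination. So the process stops earlier.

Every member of $F\cap N_i(x)$ therefore differs in fewer than $s$ coordinates from a point of one affine space of dimension less than $j$. By Lemma 3, $F\cap N_i(x)$ is covered by $2^{j+2}$ balls of radius $20js=r_{i+1}$ centered in $F$.

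Apply this for $i=1,\ldots,m$ in turn, starting from $F=F\cap N_1(x)$. It follows that $F$ is covered by $2^{(j+2)m}$ balls of radius $r_{m+1}<r_0$ centered in $F$. ■

### 3.3 The Algorithm and Its Analysis

The first round consists of weighings that satisfy the conclusion of Lemma 4. Their answers identify a fiber $F$. The second round consists of $\lceil2\log|F|\rceil$ weighings that separate all pairs in $F$. Such weighings exist, because a random weighing separates a given pair with probability at least $1/2$.

**Theorem 5** *Let $\mathcal C\subseteq\{0,1\}^n$ be any class, with $n\ge32$.*

1. *For $0<\varepsilon\le1$, a deterministic two-round algorithm makes at most $(2+\varepsilon)\kappa+(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ weighings.*
2. *$D(\mathcal C)=O((\kappa+1)\log\log\log n)$.*

**Proof.** Let $K\ge\max(\kappa,1)$, $h=\max(2,K^{-1}\log|\mathcal C|)$ and $j=\lceil h/\delta\rceil$. Then $r_0=(40j^2)^{1/\delta}$ and $(j+2)(1+\delta^{-1}\ln h)\le2j^2$. The two rounds together make at most

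$$(2+12\delta)K+r_0+2\log V(r_0)\tag{1}$$

weighings. Take $K=\max(\kappa,1)$ and $\delta=\varepsilon/12$. Part 1 follows from $h\le\log(2n+1)$ and $V(r_0)\le(n+1)^{r_0}$.

For part 2, keep $K=\max(\kappa,1)$ and let $\delta=1/12$. Suppose $2^{hK}$ candidates remain, where $h$ exceeds a large absolute constant. Apply Lemma 4 to these candidates with $j=\lceil\sqrt h\,\rceil$. Then $\log r_0=O(\sqrt h)$, so after $\lceil3K\rceil$ weighings the fiber satisfies

$$\log|F|\le O(\sqrt h\log h)+K\log(2r_0+1)\le Kh^{2/3}.$$

Initially $h\le\log(2n+1)$. After $O(\log\log\log n)$ rounds $h$ is bounded, and $O(K)$ further weighings separate all the remaining pairs. ■

Bound (1) also gives results with no separate additive term.

**Corollary 6** *We have*

1. *If $H=\log|\mathcal C|$ and $H/\log n\to\infty$, then $D(\mathcal C)\le(2+o(1))H/\log(H/\log n)$.*
2. *If $\mathcal C$ is learnable by a deterministic algorithm with $Q$ membership queries, then $D(\mathcal C)\le(2+o(1))Q/\log Q$ as $Q\to\infty$, uniformly in $n$.*

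**Proof.** Suppose $|\mathcal C|\le2^H$ and $V(r)\le\beta^r$ for all $r$, where $\beta\ge2$ and $g=H/\log\beta\to\infty$. Put $K=H/\log(g/\log g)$.

For $r\ge g/\log g$ we have $\log V(r)/\log(2r+1)\le K$. For smaller $r$ we have $\log V(r)\le H/\log g\le K$. So $\kappa\le K$.

In (1) we now have $h\le\log g$. For fixed $\delta$, the radius $r_0$ is polylogarithmic in $g$, and

$$r_0+2\log V(r_0)\le3r_0H/g=o(K).$$

Since $\delta$ is arbitrary, $D(\mathcal C)\le(2+o(1))H/\log g$. Part 1 is the case $\beta=n+1$.

For part 2, assume that the membership algorithm never repeats a query, and fix $x\in\mathcal C$. A member $y$ is determined by the set of steps at which its answer differs from the bit of $x$ at the queried coordinate. If $y$ is within distance $r$ of $x$, there are at most $r$ such steps. So we may take $H=Q$ and $\beta=Q+1$. ■

### 3.4 The Cost of Determinism

**Theorem 7** *For every $t\ge4$ there is a class on $n$ coins with $\log\log\log n\le3t$, $\kappa\le2$ and $D(\mathcal C)\ge t$. Consequently, the largest ratio $D(\mathcal C)/R(\mathcal C)$ over classes on $n$ coins is $\Theta(\log\log\log n)$.*

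**Proof.** Put $m_1=t$, $m_{s+1}=m_s^4$ and $w_s=2^{m_s}$. The coins form $t$ levels. Level $s$ has $Z_s=2m_s(w_s+1)^t$ disjoint blocks of $w_s$ coins. Thus $n\le2^{m_t^3}$, which gives $\log\log\log n\le3t$.

A *selection* at level $s$ is a sequence of $2m_s$ distinct blocks of that level, regarded as $m_s$ ordered pairs. The logarithm of the number of selections is at most $2m_s^2(m_s+2)\le m_{s+1}$. For $s<t$, fix a map from $\{0,1\}^{m_{s+1}}$ onto the selections at level $s$. At level $t$, fix one selection.

A member of the class is given by labels $a_s\in\{0,1\}^{m_s}$ for $s=1,\ldots,t$. For $s<t$, the label $a_{s+1}$ names a selection at level $s$. At every level $s$, the bits of $a_s$ pick one block from each pair of the selection. The counterfeit coins are those in the picked blocks.

Two members whose highest differing label is $a_s$ are at distance at least $2w_s$. Consider a ball of radius $r$ around a member, and let $s$ be the largest level with $2w_s\le r$. The ball contains at most $2^{m_1+\cdots+m_s}\le r^2$ members, and only one if there is no such level. So $\kappa\le2$.

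The adversary keeps a set of *live* blocks at each level, initially all of them. On weighing $i\le t-1$ it puts $s=t-i+1$ and proceeds as follows.

1. At each level $u<s$, it keeps a largest group of live blocks that meet the weighed set in the same number $c_u$ of coins.
2. It fixes $a_s$ so that the selection at level $s-1$ consists of live blocks.
3. It answers with the true contribution of the levels $s,\ldots,t$, plus $\sum_{u<s}m_uc_u$.

Step 1 divides the number of live blocks at level $u$ by at most $w_u+1$, so step 2 is always possible. After $t-1$ weighings, every value of $a_1$ is consistent with all the answers. Hence $D(\mathcal C)\ge t$.

Adding coins of weight 0 extends the example to every large $n$, and $R(\mathcal C)=O(1)$ by Lemma 1. The upper bound on the ratio follows from Theorem 5 and $R(\mathcal C)\ge\max(\kappa,1)$. ■

## 4 A Polynomial Time Algorithm

In this section $\nu$ is an integer larger than a suitable absolute constant, and $b=\lfloor\sqrt\nu\rfloor$. All the algorithms are always correct. We first solve the $d$-coin problem at every density with about $\nu/2$ bits per weighing. We then reduce the general problem to it.

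### 4.1 Fourier Representation

A *pile* is a set of coins. A *task* consists of at most $b$ piles and a list of at most $2^b$ vectors, one of which is the true vector of pile weights. The *size* of a task is the logarithm of the length of its list.

**Lemma 8** *Tasks of total size $S$, all of whose piles are disjoint, can be solved in time $\mathrm{poly}(n,2^\nu)$ with an expected*

$$\left(2+O(\nu^{-1/3})\right)\frac S\nu+O(2^\nu)$$

*weighings.*

**Proof.** Put $w=\lfloor\nu/2-\nu^{2/3}\rfloor$ and $A=\{a\in\{0,1\}^\nu:|a|>w\}$. By Chebyshev's inequality, $|A|\ge(1-O(\nu^{-1/3}))2^\nu$.

Discard the tasks of size 0. Pack the others greedily into *bundles* of total size at most $w-b$. There are at most $S/(w-2b)+1$ bundles, each with at most $wb$ piles. We handle up to $|A|$ bundles in one batch, giving each a different label $a\in A$.

Fixing the coordinates of $z\in\{-1,1\}^\nu$ in the support of $a$ to values with product 1 defines one of $2^{|a|-1}\ge2^w$ disjoint subcubes. For each pile $J$ in bundle $a$, choose $c_J$ independently and uniformly from $\{0,\ldots,2^w-1\}$. Let $g_J$ be the indicator of a union of $c_J$ of these subcubes. Its Fourier coefficients

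$$\hat g_J(a')=2^{-\nu}\sum_zg_J(z)\prod_{i:\,a'_i=1}z_i$$

satisfy $\hat g_J(a)=c_J2^{-|a|}$, and $\hat g_J(a')=0$ unless $a'\le a$ coordinatewise.

For each $z$, weigh the union of the piles $J$ with $g_J(z)=1$. These $2^\nu$ weighings give the function $f=\sum_Ju_Jg_J$, where $u_J$ is the weight of $J$.

Process the bundles in order of decreasing $|a|$. After the terms of the solved bundles are subtracted from $f$, the coefficient at $a$ is

$$2^{-|a|}\sum_{J\text{ in bundle }a}c_Ju_J.$$

Test the at most $2^{w-b}$ candidates for the bundle against this value. If just one passes, it is the true one. Otherwise weigh each pile of the bundle separately.

A wrong candidate passes with probability at most $2^{-w}$. So the expected extra cost is at most $wb2^{-b}=O(\nu^{-1/3})$ per bundle. All batches but the last are full, and $w-2b=(1-O(\nu^{-1/3}))\nu/2$. The bound follows. ■

### 4.2 The $d$-Coin Problem at Every Density

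**Lemma 9** *Among $N\le n$ coins of which $d$ are counterfeit, with $d$ unknown, the counterfeit coins can be found in time $\mathrm{poly}(n,2^\nu)$ with an expected*

$$\left(2+O\left(\frac1{\log\nu}\right)\right)\frac{\log\binom Nd}{\nu}+O(2^\nu\log n)$$

*weighings.*

**Proof.** One weighing gives $d$. Exchanging the roles of the two kinds of coins if necessary, assume $1\le d\le N/2$. Put $B=\log\binom Nd$, so that $B\ge d\log(N/d)\ge d$.

Let $t\ge0$ be least with $N/2^t\le b$. Halve the coins repeatedly, as evenly as possible, to depth $t$. We find the number of counterfeit coins in every set, one depth at a time.

At depth $i<t$, consider a set with $e$ counterfeit coins. If $e<2^b$, its left half is a task with list $\{0,\ldots,e\}$. Otherwise we weigh the left half directly. At depth $t$, a set of $m\le b$ coins with $e$ counterfeit coins is a task whose piles are single coins and whose list has length $\binom me$. We apply Lemma 8 once at each depth.

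At depth $i$ there are at most $\min(2^i,d2^{-b})$ direct weighings. Their total is at most $d2^{-b}(3+b+\log(N/d))=O(B/\nu^2)$. It remains to show that the total size $S$ of the tasks is at most $(1+O(1/\log b))B$.

If $t=0$, then $S=B$. So let $t\ge1$, which gives $N/2^t>b/2$. The tasks at depth $i<t$ have total size at most $d$, and by concavity at most $2^i\log(1+d/2^i)$. For every $t'$,

$$\sum_{i<t'}2^i\log(1+d/2^i)\le2^{t'}\left(2+\log(1+d/2^{t'})\right).\tag{2}$$

*Case $2^t\ge d$.* By (2), the depths $i<\lceil\log d\rceil$ contribute at most $6d$. The other depths $i<t$ contribute at most $d(t-\log d)$. Depth $t$ contributes at most $d\log b$. Since $2^tb<2N$,

$$S\le d\log(N/d)+7d\le B+7d.$$

Here $N/d>b/2$, so $d=O(B/\log b)$.

*Case $2^t<d$.* Put $u=d/2^t>1$. Depth $t$ contributes at most $B$, because the product of its list lengths is at most $\binom Nd$. By (2), the other depths contribute at most

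$$d\,\frac{2+\log(1+u)}{u}\le3d.$$

Since $u\cdot(N/d)>b/2$, one of $u$ and $N/d$ exceeds $\sqrt{b/2}$. In either event this contribution is $O(B/\log b)$. ■

### 4.3 The Algorithm

A *predictor* is a possibly randomized algorithm that receives a sequence of distinct coins with their weights, and one further coin. It outputs a probability distribution on the weight of that coin. Its *loss* is $-\log$ of the probability it gives to the true weight.

Let $\pi$ be a uniformly random order of the coins. Let $\ell_t$ be the expected loss on $\pi(t)$ when the predictor is given $\pi(1),\ldots,\pi(t-1)$. Put $L(x)=\sum_{t=1}^n\ell_t$.

The predictor needs each weight before it moves on, whereas Lemma 9 needs many coins at once. We resolve this by predicting a whole window of coins with the average of the predictors from the preceding window.

Draw $\pi$, and cut the positions $1,\ldots,n$ into consecutive windows $W_1,W_2,\ldots$. Their lengths are $w_1=\nu$ and $w_{a+1}=\lfloor(1+1/\nu)w_a\rfloor$, except that the last may be shorter. There are $O(\nu\log n)$ windows. Weigh the coins of the first window one by one. Then treat each further window $W_{a+1}$ as follows.

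1. For each coin $i$ of the window, average over $t\in W_a$ the predictions for $i$ given $\pi(1),\ldots,\pi(t-1)$. Let $\hat x_i$ be the more likely weight under this average, and let $p_i\le1/2$ be the probability of the other weight.
2. Round $\max(p_i,1/n)$ up to the nearest number $\bar p_i$ of the form $\frac12(1+1/\nu)^{-c}$, where $c\ge0$ is an integer.
3. Group the coins of the window into *buckets* according to $(\hat x_i,\bar p_i)$, and apply Lemma 9 to each bucket.

### 4.4 Analysis of the Algorithm

**Theorem 10** *For every predictor and every $x\in\{0,1\}^n$, the algorithm finds $x$ in time $\mathrm{poly}(n,2^\nu)$, with at most $n^2$ calls to the predictor. Its expected number of weighings is at most*

$$\left(2+O\left(\frac1{\log\nu}\right)\right)\frac{L(x)}{\nu}+O(2^\nu\nu^2\log^3n).\tag{3}$$

*In particular, suppose the predictor runs in polynomial time and we are given a superpolylogarithmic bound $L=O(n)$ on $L(x)$. Then $x$ is found in polynomial time with an expected $(2+o(1))L/\log L$ weighings.*

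**Proof.** Let $\lambda_i$ be the loss of the averaged prediction on coin $i$. For $t\in W_a$ and $u\in W_{a+1}$, the sequences

$$(\pi(1),\ldots,\pi(t-1),\pi(u))\qquad\text{and}\qquad(\pi(1),\ldots,\pi(t-1),\pi(t))$$

have the same distribution. Convexity of $-\log$ therefore gives $\mathbb E\lambda_{\pi(u)}\le w_a^{-1}\sum_{t\in W_a}\ell_t$. Summing over all positions after the first window,

$$\mathbb E\sum_i\lambda_i\le(1+1/\nu)L(x).\tag{4}$$

Let $\bar\lambda_i$ be the loss when $\bar p_i$ replaces $p_i$. If $x_i\ne\hat x_i$, then $\bar\lambda_i\le\lambda_i$. Otherwise consider $\phi(p)=-\log(1-p)$. On $[0,1/2]$ it satisfies $\phi(p)\ge p/\ln2$ and $\phi'(p)\le2/\ln2$. Since $\bar p_i-p_i\le p_i/\nu+2/n$, in both cases

$$\bar\lambda_i\le(1+2/\nu)\lambda_i+6/n.\tag{5}$$

Consider a bucket of $N$ coins with common value $\bar p$, in which $e$ coins have $x_i\ne\hat x_i$. From $\binom Ne\bar p^{\,e}(1-\bar p)^{N-e}\le1$ we get

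$$\log\binom Ne\le\sum_{i\text{ in the bucket}}\bar\lambda_i.$$

The bucket has either $e$ or $N-e$ counterfeit coins, so this is the quantity that appears in Lemma 9. There are $O(\nu^2\log^2n)$ buckets in all. Lemma 9, (4) and (5) now give (3).

For the last statement take

$$\nu=\left\lfloor\log\frac{L}{(\log L)^4(\log n)^3}\right\rfloor.$$

Then $\nu=(1-o(1))\log L$, and the second term of (3) is $O(L/\log^2L)$. ■

Call a distribution $\mu$ on $\{0,1\}^n$ *tractable* if, after any consistent fixing of coordinates, the conditional probability that a given coordinate is 1 can be estimated in polynomial time, to within $1/n$, with failure probability at most $1/n^2$. A polynomial time approximate sampler for the conditioned distributions suffices. Call a class tractable if its uniform distribution is.

**Corollary 11** *In each case below, a randomized polynomial time algorithm finds $x$ without error and with the stated expected number of weighings. The parameter $H$ or $M$ is given and is superpolylogarithmic.*

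1. *For every $x$ in a tractable class with $H=\log|\mathcal C|$: at most $(2+o(1))H/\log H$.*
2. *For $x$ drawn from a tractable distribution of entropy $H$: at most $(2+o(1))H/\log H$.*
3. *For every $x$ in a class that has a deterministic polynomial time online learner [Li88] with mistake bound $M\le n/2$: at most $(2+o(1))M\log(en/M)/\log M$.*

**Proof.** For a tractable $\mu$, take the estimate $\hat p\in[0,1]$ and predict 1 with probability $(\hat p+1/n)/(1+2/n)$. When the estimate is accurate, each bit receives at least its true conditional probability divided by $1+2/n$. Each bit always receives at least $1/(n+2)$. The chain rule gives $L(x)\le\log(1/\mu(x))+O(1)$. This proves part 1. Part 2 follows by averaging (3) over $x$.

For part 3, give probability $1-M/n$ to the learner's prediction. The loss is at most $L=nH_2(M/n)$, where $H_2$ is the binary entropy function. Finally, $M\le L\le\min(n,M\log(en/M))$. ■

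## 5 A Matching Lower Bound

A weighing can have a widely spread answer only if that answer moves the posterior probabilities of many coins. The total amount of such movement is limited by the entropies of the individual coins.

**Theorem 12** *Let $X$ be a random vector of entropy $H>0$, supported in a Hamming ball of radius $r$, where $1\le r\le n$. Put $\rho=r\log(en/r)/H$. Every adaptive algorithm that identifies $X$ without error, randomized or not, makes in expectation at least*

$$\frac{2H}{\log r+\log\rho+\log\log(2r+1)+8}$$

*weighings.*

**Proof.** By fixing the random bits, we may assume that the algorithm is deterministic. Complement coordinates so that the ball is centered at 0. Each answer is then a known constant plus $\sigma\cdot X$ for some $\sigma\in\{-1,0,1\}^n$.

The function $u\log(e/u)$ is concave and increasing on $[0,1]$, and it bounds $H_2(u)$. Hence

$$H\le\sum_iH(X_i)\le r\log(en/r)=\rho H.\tag{6}$$

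For an internal node $v$ of the decision tree, let $\omega_v$ be the probability of reaching it and $Y$ the answer there. The expected number of weighings is $k=\sum_v\omega_v$. By the chain rule, $H=\sum_v\omega_vH(Y\mid v)$. In particular $H\le k\log(2r+1)$.

Put $I_v=\sum_iI(X_i;Y\mid v)$. The leaves determine $X$, so the chain rule and (6) give $\sum_v\omega_vI_v\le\rho H$.

Let $p=\mathbb E[X\mid v]$ and $p'=\mathbb E[X\mid v,Y]$. Both have coordinate sum at most $r$, and $Y-\mathbb E[Y\mid v]=\sigma\cdot(p'-p)$. By Cauchy–Schwarz,

$$\big(Y-\mathbb E[Y\mid v]\big)^2\le\sum_i\left(\sqrt{p_i'}+\sqrt{p_i}\right)^2\cdot\sum_i\left(\sqrt{p_i'}-\sqrt{p_i}\right)^2\le4r\sum_i\mathrm{KL}(p_i'\,\|\,p_i).$$

The last step uses that the divergence between two Bernoulli distributions is at least their squared Hellinger distance. The conditional expectation of the right side is $4rI_v$. So, given $v$, the answer $Y$ has mean absolute deviation at most $2\sqrt{rI_v}$.

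An integer variable with mean absolute deviation $m$ has entropy at most $\log(2e(m+1/4))$. To see this, add an independent uniform variable on $(-1/2,1/2)$ and use that the Laplace density maximizes differential entropy. Jensen's inequality over the nodes now gives

$$H\le k\log\left(2e\left(2\sqrt{r\rho H/k}+\tfrac14\right)\right)\le k\log\left(16\sqrt{r\rho\log(2r+1)}\right).$$

The second inequality uses $H/k\le\log(2r+1)$ and $\rho\ge1$. ■

**Corollary 13** *Suppose $H=\log|\mathcal C|$ is superpolylogarithmic and $\mathcal C$ lies in a ball of radius $H^{1+o(1)}$. Then both $D(\mathcal C)$ and $R(\mathcal C)$ equal*

$$(2+o(1))\frac{H}{\log H}.$$

*If $\mathcal C$ is also tractable and $H$ is given, this expected number of weighings is attained in randomized polynomial time.*

**Proof.** Apply Theorem 12 to the uniform distribution on $\mathcal C$. Here $r\rho\le H^{1+o(1)}$, which gives the lower bound. The upper bounds are Corollaries 6 and 11. ■

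Both ends of the range $\kappa\le D(\mathcal C)\le(2+o(1))\kappa$ occur for superpolylogarithmic $\kappa$. For $\mathcal C=\{0,1\}^n$ we have $\kappa=(1+o(1))n/\log n$, so Corollary 13 gives the ratio 2. For the ratio 1, take $t$ rows of $w=t^{\lceil\log t\rceil}$ coins, where the counterfeit coins of each row form an initial segment. One weighing per row suffices, while $\kappa\ge t\log(w+1)/\log(2tw+1)=(1-o(1))t$.

The table lists some tractable classes to which Corollary 13 applies. In each row we assume $|\mathcal C|\ge2^{m^{1-o(1)}}$. In the graph examples the graph is simple, the coins are its edges, and any set of edges may be weighed.

| Class | Tractable by |
|---|---|
| Words of length $m$ accepted by a given deterministic automaton of polynomial size | Dynamic programming |
| Spanning trees of a given graph on $m$ vertices | Matrix-tree theorem |
| Perfect matchings of a given bipartite graph on $2m$ vertices | [JSV04] |
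| Bases of a rank $m$ matroid on $2^{m^{o(1)}}$ elements, given by an independence oracle | [ALOV19] |

In every row the optimal number of weighings is $(2+o(1))\log|\mathcal C|/\log m$. For the spanning trees of $K_m$ and the perfect matchings of $K_{m,m}$, this is $(2+o(1))m$.
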